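\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof#1: }}

\begin{document}
\title{Exact rates and large deviations of the Whittle estimator\\ for the increments of a Hermite process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet and Tudor showed that the Whittle estimator of the self-similarity index $H$ of a Rosenblatt process is strongly consistent and has a Rosenblatt limit. For Hermite processes of every order $q\ge2$, we prove a law of the iterated logarithm, an Edgeworth expansion in total variation, and moderate and large deviation limits. The large deviations have speed $N^{2(1-H)/q}$. At this speed the estimator can only overestimate $H$, and it cannot reach $1-(1-H)/q$.
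\end{abstract}

\noindent\textbf{AMS Classification Numbers:} Primary 60G18; Secondary 60F05, 60F10, 60H07, 62F12.

\section{Introduction}

Hermite processes are the limits in the non-central limit theorem for functions of long-memory Gaussian sequences (\cite{DM}, \cite{Ta}). The process of order $q$ belongs to the $q$th Wiener chaos, has stationary increments and is self-similar with index $H\in(1/2,1)$. The order $1$ gives the fractional Brownian motion and the order $2$ the Rosenblatt process. The covariance does not depend on $q$, so an estimator of $H$ designed for Gaussian data can be computed for any order. The question is how it then behaves.

For Gaussian data the Whittle estimator is well understood. It is asymptotically normal with rate $\sqrt N$ and efficient (\cite{FT}, \cite{Da}), and Edgeworth expansions are given in \cite{AL}. Large deviations of Gaussian quadratic forms, at speed $N$, are studied for instance in \cite{BGL}. Giraitis and Taqqu \cite{GT} found that the rate $\sqrt N$ and the normal limit can both fail for polynomials of a Gaussian sequence.

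For the increments of a Rosenblatt process, Bardet and Tudor \cite[Theorem 1]{BT} proved that the Whittle estimator $\widehat H_N$ converges almost surely to $H$, and that $N^{1-H}(\widehat H_N-H)$ converges in law to a multiple of a Rosenblatt variable. For general $q$, Chronopoulou, Tudor and Viens \cite{CTV} showed that the second chaos dominates the quadratic variation, which has a Rosenblatt limit with rate $N^{2(1-H)/q}$. This was extended to moving averages in \cite{Tr} and, with polynomial error bounds in Sobolev norms, to rough generalized Hermite processes in \cite{As}. Asymptotically normal estimators, built on other statistics, are constructed in \cite{AT} and \cite{LT} (see also \cite{ALT}). Upper bounds on the total variation distance in non-central limit theorems appear in \cite{BN} and \cite{Zi}. For the Whittle estimator of a non-Gaussian Hermite process, we know of no result beyond \cite{BT}.

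We extend the theorem of \cite{BT} to all $q\ge2$ and sharpen it in three ways, which are new for $q=2$ as well. Put $\theta=2(1-H)/q$. The limit of $N^\theta(\widehat H_N-H)$ is $\gamma R$, with $R$ a Rosenblatt variable, and we prove that $\gamma>0$ in all cases.
\begin{itemize}
\item Strong consistency is replaced by a law of the iterated logarithm with its exact cluster set.
\item Convergence in law is replaced by an Edgeworth expansion in total variation. The distance to the limit is $O(N^{-\min(\theta,1-2\theta)})$, so that for $q=2$ the regime changes at $H=2/3$. This order is exact for all $H$ when $q\ge3$, and outside a discrete set of $H$ when $q=2$.
\item We find the logarithmic asymptotics of $\PP(\widehat H_N\ge H+\delta_N)$, for all vanishing $\delta_N\gg N^{-\theta}$ and for constant $\delta_N<(1-H)(1-1/q)$. Larger errors, and errors of the opposite sign, are superexponentially rare at the corresponding speed.
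\end{itemize}
The last result comes from a description of the periodogram that is uniform over large translations of the underlying noise. After such a translation the data have the second order behavior of a sum of fractional noises with indices between $H$ and $1$, and the estimator fits a single fractional noise to this sum. We leave open whether the discrete set above is empty, and what the true speed of underestimation is.

Several classical ideas are used. The passage from translations to large deviations by Gaussian isoperimetry is the method of Borell and Ledoux \cite{Le}. Their theorem concerns a fixed chaos variable and does not apply directly, since our rescaled kernels depend on $N$ and may be unbounded in $L^2$. Expansions by localized integration by parts go back to Watanabe \cite{Wa} and Yoshida \cite{Yo}. The monotonicity arguments are those of total positivity \cite{Ka}. The law of the iterated logarithm is transferred from that of Mori and Oodaira \cite{MO}.

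Section 2 fixes the notation and recalls the tools. The results are stated in Section 3 and compared with the simulations of \cite{BT} in Section 4. Section 5 contains the proofs.

\section{Preliminaries}

Throughout, $q\ge2$ and $H\in(1/2,1)$ are fixed, $\jb k=1+|k|$, and
\[
\theta=\frac{2(1-H)}q\in\Big(0,\frac1q\Big),\qquad \nu=\min(\theta,1-2\theta),\qquad H_r=1-\frac{r\theta}2 .
\]
Thus $H=H_q<\dots<H_1<1$. The letter $K$ denotes positive constants which may change from line to line, and $\delta>0$ is arbitrarily small.

\subsection{Multiple stochastic integrals}

Let $W$ be a white noise on $\R$, $I_n$ the multiple integrals, $D$ the Malliavin derivative, $\mathcal L$ the Ornstein--Uhlenbeck generator and $\|\cdot\|_{n,p}$ the Sobolev norms. We write $X_N=\cO(a_N)$ if $\|X_N\|_{n,p}=O(a_N)$ for all $n,p$. The following facts are in \cite{Nu} and \cite{NP}. On a fixed finite sum of chaoses, with real or Hilbert space values, all these norms are equivalent to the $L^2$ norm. For $F,G\in\mathbb D^\infty$,
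\begin{equation}\label{dual}
\E[FI_n(f)]=\E\langle D^nF,f\rangle,\qquad \mathrm{Cov}(F,G)=\E\langle DF,-D\mathcal L^{-1}G\rangle .
\end{equation}
If $\|DF\|^{-1}$ has all moments, then $\E[\varphi'(F)G]=\E[\varphi(F)\,\mathrm{div}(G\,DF/\|DF\|^2)]$. By iteration,
\begin{equation}\label{ibp}
|\E[\varphi^{(n)}(F)G]|\le K_{n,F}\,\|\varphi\|_\infty\|G\|_{n,4},
\end{equation}
and the measure $\E[G;F\in dx]$ has a density in the Schwartz class.

Write $W+\phi$ for the noise translated by $\phi\in L^2(\R)$. We realize $W$ by its coordinates in an orthonormal basis, and define a multiple integral $X$ as the limit of a rapidly convergent sequence of polynomials in these coordinates. Taylor's formula passes to the limit: almost surely, for all $\phi$ simultaneously,
\begin{equation}\label{transl}
X(W+\phi)=\sum_{a\ge0}\frac1{a!}\langle D^aX(W),\phi^{\otimes a}\rangle .
\end{equation}
We use two bounds for an event $E$. The first follows from the isoperimetric inequality \cite{Bo}. The second follows from the Cameron--Martin formula and $\PP(I_1(\phi)>2\|\phi\|)\le1/4$.
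\begin{itemize}
\item[(U)] If, with probability at least $1/2$, $W+\phi\notin E$ for all $\|\phi\|\le r$, then $\PP(E)\le e^{-r^2/2}$.
\item[(L)] If $\PP(W+\phi\in E)\ge1/2$, then $\PP(E)\ge\frac14e^{-\|\phi\|^2/2-2\|\phi\|}$.
\end{itemize}

\subsection{The Hermite process}

Let $e_u(y)=\mathrm B(\frac{1-\theta}2,\theta)^{-1/2}(u-y)_+^{-(1+\theta)/2}$, so that $\int_\R e_ue_v=|u-v|^{-\theta}$. For $1\le r\le q$,
\[
Z^{(r)}_t=I_r\Big(\int_0^te_u^{\otimes r}du\Big)
\]
is a Hermite process of order $r$ and index $H_r$. Put $Y_j^{(r)}=Z^{(r)}_{j+1}-Z_j^{(r)}$ and $Y^{(0)}_j=1$. Then $\E Y_0^{(r)}Y_k^{(r)}=r!\,\rho_r(k)$, where
\[
\rho_r(k)=\int_0^1\!\!\int_0^1|k+u-v|^{-r\theta}du\,dv\le K\jb k^{-r\theta}.
\]
We observe $Y_j=CY_j^{(q)}$ for $0\le j<N$, with $C\neq0$ unknown. The estimator does not depend on $C$, so we take $C=(q!)^{-1/2}$. Define
\[
S_h(\lambda)=(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2k\pi|^{-1-2h},\qquad m_h=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log S_h\Big),\qquad g_h=\frac{S_h}{m_h}.
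\]
For $r\ge1$ the spectral density of $\rho_r$ is that of a fractional noise:
\begin{equation}\label{fr}
f_r=\sigma^2(H_r)\,g_{H_r},\qquad \sigma^2(h)=\tfrac2\pi\,\Gamma(2h-1)\sin(\pi h)\,m_h .
\end{equation}
The spectral measure of $\rho_0\equiv1$ is the Dirac mass at $0$.

Set $R_N=N^{\theta-1}Z^{(2)}_N$ and $R=R_1$. If $W^N$ is the white noise $\phi\mapsto I_1(N^{-1/2}\phi(\cdot/N))$, then $R_N=R(W^N)$. The Rosenblatt variable $R$ has variance $2/((1-\theta)(1-2\theta))$. It can be written $\sum_i\lambda_i(\zeta_i^2-1)$, where the $\zeta_i$ are independent standard normal variables and $\lambda_1\ge\lambda_2\ge\dots>0$ are the eigenvalues of the kernel $|u-v|^{-\theta}$ on $L^2(0,1)$. Hence $\|DR\|^2=4\sum\lambda_i^2\zeta_i^2$ has all negative moments, and \eqref{ibp} holds for $F=R_N$ uniformly in $N$. We denote the density of $R$ by $\pp$.

For $\phi\in L^2(\R)$ let $\psi_\phi(u)=\int_\R e_u\phi$. Then
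\begin{equation}\label{range}
\Big\{\int_0^1\psi_\phi^2:\ \|\phi\|\le1\Big\}=[0,\lambda_1].
\end{equation}
The functional law of the iterated logarithm of \cite{MO}, taken at time $1$, says that almost surely the sequence $R_N/(2\log\log N)$ is bounded and has \eqref{range} as its set of limit points.

\subsection{The Whittle estimator}

Let $\widehat I_N(\lambda)=\frac1{2\pi N}|\sum_{j=0}^{N-1}Y_je^{-ij\lambda}|^2$ be the periodogram. It is the spectral density of the positive definite sequence $\widehat r_N(k)=\frac1N\sum_{0\le j<N-|k|}Y_jY_{j+|k|}$. Put $w_h=1/g_h$, with $w_h(0)=0$. As in \cite{BT}, the Whittle estimator is
\[
\widehat H_N=\mathop{\rm Argmin}_{h\in[1/2,1]}\int_{-\pi}^\pi w_h(\lambda)\widehat I_N(\lambda)\,d\lambda .
\]
We have closed the interval so that a minimizer always exists, and we take the smallest one. The estimator does not use the value of $q$. Let
\[
a_h(k)=\frac1{2\pi}\int_{-\pi}^\pi w_h(\lambda)e^{ik\lambda}d\lambda,\qquad L_r(h)=\int_{-\pi}^\pi w_hf_r\quad(1\le r\le q).
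\]
For an even positive definite sequence $x$ with spectral measure $\mu$, let $\cM(x)$ be the set of minimizers of $h\mapsto\int w_h\,d\mu$ on $[1/2,1]$. Thus $\widehat H_N=\min\cM(\widehat r_N)$. Finally, $\cB$ is the Hilbert space of even real sequences with $\|x\|_\cB^2=\sum_k\jb k^{-H-1/2}x(k)^2<\infty$.

\section{Limit theorems for the Whittle estimator of the index of a Hermite process}

We first decompose the sample covariances into chaoses. We then express $\widehat H_N$ as a function of them, and study them under the original noise and under translations of it.

\subsection{Chaos decomposition of the sample covariances}

For $k\ge0$ and $1\le m\le q$ let
\[
X_j^{m,k}=I_{2m}\Big(\int_j^{j+1}\!\!du\int_{j+k}^{j+k+1}\!\!dv\,|u-v|^{-(q-m)\theta}e_u^{\otimes m}\otimes e_v^{\otimes m}\Big)-\mathbf 1_{m=1}\,\rho_{q-1}(k)Y_j^{(2)},
\]
and put $b_m=\frac1{m!}\binom qm$ for $0\le m\le q$. As in \cite{CTV} and \cite{BT}, the product formula gives
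\[
Y_jY_{j+k}=\rho_q(k)+q\rho_{q-1}(k)Y_j^{(2)}+\sum_{m=1}^qb_mX_j^{m,k}.
\]
Summing over $j$,
\begin{equation}\label{dec}
N^\theta\big(\widehat r_N(k)-\rho_q(k)\big)=q\rho_{q-1}(k)R_N+N^{\theta-1}\sum_{m=1}^qb_m\sum_{0\le j<N-k}X_j^{m,k}-d_N(k),
\end{equation}
with the boundary term $d_N(k)=N^{\theta-1}\big[(k\wedge N)\rho_q(k)+q\rho_{q-1}(k)\big(Z^{(2)}_N-Z^{(2)}_{(N-k)_+}\big)\big]$.

\subsection{Asymptotic behavior of the estimator}

Two deterministic lemmas describe the contrast.

\begin{lemma}\label{l1}
(a) The function $(h,\lambda)\mapsto w_h(\lambda)$ is bounded and lower semicontinuous on $[1/2,1]\times[-\pi,\pi]$, and continuous except at $(1/2,0)$. For $\delta>0$ there is a complex disc around $H$ on which the $a_h(k)$ are holomorphic and $|a_h(k)|\le K\jb k^{-2H+\delta}$.

(b) For $h\in[1/2,1]$, $\ell_h=\partial_h\log g_h$ has integral zero and is strictly decreasing in $|\lambda|$. Consequently $g_{h'}/g_h$ is strictly decreasing in $|\lambda|$ for $h'>h$, $L_r'(h)$ has the sign of $h-H_r$, and $L_r''(H_r)>0$.
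\end{lemma}

We can therefore define
\begin{equation}\label{const}
\gamma=-\frac{qL_{q-1}'(H)}{L_q''(H)}>0,\qquad \alpha=-\frac{qL''_{q-1}(H)+\frac\gamma2L_q'''(H)}{L_q''(H)},\qquad c(k)=\frac{\partial_ha_h(k)|_{h=H}}{qL'_{q-1}(H)} .
\end{equation}
Near $H$ we have $\sum_ka_h(k)\rho_r(k)=L_r(h)$ for $r\ge1$, and $\sum_ka_h(k)=w_h(0)=0$. With Cauchy's inequality this gives
\begin{equation}\label{ck}
|c(k)|\le K\jb k^{-2+q\theta+\delta},\qquad \sum_kc(k)=\sum_kc(k)\rho_q(k)=0,\qquad q\sum_kc(k)\rho_{q-1}(k)=1 .
\end{equation}
Let $\beta=b_2\sum_kc(k)\rho_{q-2}(k)$. Then $\beta=0$ if $q=2$, and $\beta=\frac{q-1}4L'_{q-2}(H)/L'_{q-1}(H)>0$ if $q\ge3$.

\begin{lemma}\label{l2}
(a) Let $x=\sum_{r=0}^qt_r\rho_r$ with all $t_r\ge0$ and $t_1+\dots+t_q>0$. Then $\cM(x)\subset[H,H_1]$, and $H_1\notin\cM(x)$ if $t_q>0$. If positive definite sequences $x_n$ converge pointwise to $x$ and $h_n\in\cM(x_n)$, then all limit points of $(h_n)$ are in $\cM(x)$.

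(b) There is a smooth $\Psi:\cB\to\R$, bounded together with each of its derivatives, such that $\cM(x)=\{\Psi(x)\}$ for every positive definite $x$ in some ball around $\rho_q$. Moreover
\[
\Psi'(\rho_q)x=\gamma\sum_kc(k)x(k),\qquad \Psi(\rho_q+qt\rho_{q-1})=H+\gamma(t+\alpha t^2)+O(t^3).
\]
\end{lemma}

The linear part of the estimator is thus the integrated periodogram $T_N=N^\theta\sum_kc(k)\widehat r_N(k)$. Put $\varepsilon_N=N^{-\theta}\sqrt{\log N}+N^{\theta-1/2}$.

\begin{prop}\label{p1}
We have $T_N-R_N=\cO(\varepsilon_N)$ and $\E T_N=O(N^{\theta-1+\delta})$. For some $\eta\in(0,\theta)$,
\[
N^\theta(\widehat r_N-\rho_q)=qR_N\,\rho_{q-1}+\cO(N^{-\eta})\quad\mbox{in }\cB .
\]
\end{prop}

The effect of $T_N-R_N$ on the law can be much smaller than $\varepsilon_N$. To describe it, define for $u,v\in[0,1]$
\[
U_u=2I_1\Big(\int_0^1|u-s|^{-\theta}e_s\,ds\Big),\qquad A_{u,v}=2\int_0^1|u-s|^{-\theta}|v-s|^{-\theta}ds .
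\]
By Section 2.1 there is a Schwartz function $\pp_4$ such that, for test functions and for polynomials $\varphi$,
\begin{equation}\label{p4}
\int\varphi\,\pp_4=\int_0^1\E\big[\varphi^{(4)}(R)U_u^4+6\varphi'''(R)U_u^2A_{u,u}+3\varphi''(R)A_{u,u}^2\big]du .
\end{equation}
Let $\kappa$ be given by the series \eqref{k0} and \eqref{k1} below if $q=2$ and $H<3/4$, and let $\kappa=0$ otherwise. This constant matters only if $\theta\ge1/3$, that is, if $q=2$ and $H\le2/3$.

\begin{prop}\label{p2}
Uniformly over $\varphi\in C_c^\infty(\R)$ with $|\varphi|\le1$,
\[
\E\Big[\varphi'(R_N)(T_N-R_N)+\frac12\varphi''(R_N)(T_N-R_N)^2\Big]=\beta N^{-\theta}\!\int\varphi'\pp_4+\frac\kappa2N^{2\theta-1}\E\varphi''(R)+o(N^{-\nu}).
\]
\end{prop}

We now translate the noise. For $\phi\in L^2(\R)$ put $\phi_N=N^{(\theta-1)/2}\phi(\cdot/N)$, so that $\|\phi_N\|^2=N^\theta\|\phi\|^2$, and
\[
\rho[\phi]=\sum_{m=0}^qb_m\Big(\int_0^1\psi_\phi^{2m}\Big)\rho_{q-m}.
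\]

\begin{prop}\label{p3}
Let $M>0$. The set $\{\rho[\phi]:\|\phi\|\le M\}$ is compact in $\cB$. If $t_N\in(0,1]$ and $N^\theta t_N^2\to\infty$, then
\[
t_N^{-2}\sup_{\|\phi\|\le M}\big\|\widehat r_N(W+t_N\phi_N)-\rho[t_N\phi]\big\|_\cB\longrightarrow0\quad\mbox{in probability.}
\]
\end{prop}

Our main results are the next two theorems.

\begin{theorem}\label{t1}
Let $q\ge2$ and $H\in(1/2,1)$, and let $\gamma>0$ be given by \eqref{const}.
\begin{itemize}
\item[(i)] $N^\theta(\widehat H_N-H)-\gamma R_N\to0$ almost surely and in every $L^p$, $p<\infty$. Almost surely, the sequence $N^\theta(\widehat H_N-H)/\log\log N$ is bounded and its set of limit points is $[0,2\gamma\lambda_1]$.
\item[(ii)] Uniformly over Borel sets $B$,
\[
\PP\Big(\frac{N^\theta}\gamma(\widehat H_N-H)\in B\Big)=\int_B\Big(\pp-N^{-\theta}\big(\alpha x^2\pp+\beta\pp_4\big)'+\frac\kappa2N^{2\theta-1}\pp''\Big)dx+o(N^{-\nu}).
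\]
\item[(iii)] The sequence $N^\nu d_{TV}\big(N^\theta(\widehat H_N-H),\gamma R\big)$ has a finite limit. If $q\ge3$ the limit is positive for every $H$. If $q=2$ it is positive for all $H$ outside a set whose only possible accumulation point is $1/2$. The same holds for the Kolmogorov distance.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t2}
Let $q\ge2$ and $H\in(1/2,1)$.
\begin{itemize}
\item[(i)] If $\delta_N\to0$ and $N^\theta\delta_N\to\infty$, then
\[
\frac{\log\PP(\widehat H_N\ge H+\delta_N)}{N^\theta\delta_N}\longrightarrow-\frac1{2\gamma\lambda_1},\qquad \frac{\log\PP(\widehat H_N\le H-\delta_N)}{N^\theta\delta_N}\longrightarrow-\infty .
\]
\item[(ii)] For $x<H$, $N^{-\theta}\log\PP(\widehat H_N\le x)\to-\infty$. For every $x\in(H,1]$,
\[
N^{-\theta}\log\PP(\widehat H_N\ge x)\longrightarrow-\cJ(x),\qquad \cJ(x)=\inf\Big\{\frac{\|\phi\|^2}2:\ \cM(\rho[\phi])\cap[x,1]\ne\emptyset\Big\}.
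\]
One has $0<\cJ(x)<\infty$ for $H<x<H_1=1-(1-H)/q$, and $\cJ(x)=\infty$ for $x\ge H_1$. As $x\downarrow H$, $\cJ(x)\sim(x-H)/(2\gamma\lambda_1)$.
\item[(iii)] If $q=2$ and $H<x<H_1$, then $4\lambda_1\cJ(x)$ is the infimum of the $t\ge0$ for which $L_2+tL_1$ attains its minimum over $[1/2,1]$ at a point of $[x,1]$.
\end{itemize}
\end{theorem}

The proofs also give the bias.

\begin{corollary}\label{c1}
$\displaystyle\E\widehat H_N-H=\frac{2\alpha\gamma}{(1-\theta)(1-2\theta)}\,N^{-2\theta}+o(N^{-2\theta})$.
\end{corollary}

\begin{remark}
For $q=2$, the coefficient of the standard Rosenblatt variable in the limit is $\gamma(\E R^2)^{1/2}$. The formula in the first arXiv version of \cite{BT} differs from this; in particular its numerator contains $1/g_H$ where we obtain $\partial_H(1/g_H)$. Our proofs do not use the results of \cite{BT}.
\end{remark}

\section{Comparison with Monte-Carlo experiments}

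We have run no new simulations, but Table 1 of \cite{BT} allows a rough check of the constants. For $q=2$, Lemma \ref{l4} below shows that $\gamma\sim(1-H)/2$ and $\alpha\to-1$ as $H\to1$. Near $H=1$, the slow rate $N^{1-H}$ thus comes with a small constant and a negative bias. For $H=0.95$ and $N=20000$, these two equivalents give a standard deviation of about $0.023$ and a bias of about $-0.02$. The table reports $0.025$ and $-0.013$. The comparison is only indicative, since $N^{-\theta}\approx0.6$ here.

\section{Proofs}

\pf{ of Lemma \ref{l1}} (a) Write
\[
S_h(\lambda)=|\lambda|^{1-2h}\,\frac{1-\cos\lambda}{\lambda^2}\,\Big(1+|\lambda|^{1+2h}\sum_{k\ne0}|\lambda+2k\pi|^{-1-2h}\Big).
\]
For complex $h$ close to $[1/2,1]$, the last factor has real part at least $1/2$ on $[-\pi,\pi]$. So $w_h$ is holomorphic in $h$, smooth on the circle minus $0$, and $|\partial_\lambda^jw_h|\le K|\lambda|^{2\Re h-1-j}$ for $j\le3$. This gives the first assertions. In the integral defining $a_h(k)$, cut smoothly at $|\lambda|\asymp1/|k|$ and integrate the outer part by parts three times. This gives $|a_h(k)|\le K\jb k^{-2\Re h}$ (compare \cite{FT}). The same factorization shows that
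\[
\Lambda(h',h)=\int_{-\pi}^\pi g_{h'}w_h
\]
is analytic near each point of $[1/2,1]^2$ with $h'-h<1/2$.

(b) The integral of $\ell_h$ vanishes because $\int\log g_h=0$. With $s=1+2h$ and $y=\frac12-\frac\lambda{2\pi}$, $0<\lambda<\pi$, the Gamma integral gives
\[
\sum_{k\in\Z}\Big|\frac\lambda{2\pi}+k\Big|^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\frac{\cosh(yt)}{\sinh(t/2)}\,dt .
\]
The derivative $\partial_s\partial_y$ of the logarithm of this expression is the covariance of $\log t$ and $t\tanh(yt)$ under the probability proportional to the integrand. Both functions are strictly increasing, so the covariance is positive. Hence $\ell_h$ is strictly decreasing in $\lambda$. Integration in $h$ gives the same for $g_{h'}/g_h$.

Now $L_r'(h)=-\int(f_r/g_h)\ell_h$. The ratio $f_r/g_h$ is strictly decreasing, constant or strictly increasing in $|\lambda|$ according as $h<H_r$, $h=H_r$ or $h>H_r$. Chebyshev's integral inequality gives the sign of $L_r'$. Finally $\int\partial_h\ell_h=0$, so $L_r''(H_r)=\sigma^2(H_r)\int\ell_{H_r}^2>0$. \qed

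\pf{ of Lemma \ref{l2}} (a) The contrast of $x$ is $\sum_{r\ge1}t_rL_r$, so the first assertions follow from Lemma \ref{l1}(b). The spectral measures $\mu_n$ of $x_n$ converge weakly on the circle to the spectral measure $\mu$ of $x$. Suppose that $h_n\to h$, and take $h^*\in\cM(x)$. Since $w$ is jointly lower semicontinuous and $w_{h^*}$ is continuous,
\[
\int w_h\,d\mu\le\liminf\int w_{h_n}d\mu_n\le\lim\int w_{h^*}d\mu_n=\int w_{h^*}d\mu .
\]

(b) Take $\delta<H-1/2$ in Lemma \ref{l1}(a). Then $V(h,x)=\sum_ka_h(k)x(k)$ is smooth near $(H,\rho_q)$ in $\R\times\cB$, with bounded derivatives, and it is the contrast of $x$ when $x$ is positive definite. At $(H,\rho_q)$ we have $\partial_hV=0$ and $\partial^2_hV>0$. By the implicit function theorem, for $x$ in a small ball $\partial_hV(\cdot,x)$ has exactly one zero $\Psi(x)$ in a fixed open interval around $H$, and $\Psi$ has bounded derivatives. Since $\cM(\rho_q)=\{H\}$, part (a) shows that $\cM(x)$ lies in that interval if the ball is small enough. We extend $\Psi$ to $\cB$ by a smooth cutoff, and shrink the ball once more. The two formulas follow by differentiating $\partial_hV(\Psi(x),x)=0$. \qed

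The following covariance bounds will be used repeatedly. A generalized H\"older inequality serves a similar purpose in \cite{As}.

\begin{lemma}\label{l3}
For $k,k'\ge0$, $j\in\Z$ and $1\le m\le q$,
\begin{equation}\label{cov1}
|\E X_0^{m,k}X_j^{m,k'}|\le K(\jb k\jb{k'})^{-(q-m)\theta}\sum_{n\in\{0,-k,k',k'-k\}}\jb{j+n}^{-2m\theta}.
\end{equation}
Moreover
\begin{equation}\label{cov2}
\sum_{j\in\Z}|\E X_0^{1,k}X_j^{1,k'}|\le K(\jb k\jb{k'})^{-(q-1)\theta}(1+k+k')^{1-2\theta}.
\end{equation}
\end{lemma}

\pf{} Leave aside the terms in $Y^{(2)}$. The covariance is then a linear combination, over $0\le a\le m$, of the integrals of
\[
(|u-v||u'-v'|)^{-(q-m)\theta}\,(|u-u'||v-v'|)^{-a\theta}\,(|u-v'||v-u'|)^{-(m-a)\theta},
\]
where $u,v,u',v'$ run over the unit intervals starting at $0,k,j,j+k'$. H\"older's inequality with exponents $\frac q{q-m},\frac qa,\frac q{m-a}$ bounds such an integral by
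\[
\big(\rho_q(k)\rho_q(k')\big)^{\frac{q-m}q}\big(\rho_q(j)\rho_q(j+k'-k)\big)^{\frac aq}\big(\rho_q(j+k')\rho_q(j-k)\big)^{\frac{m-a}q}.
\]
For the terms containing $Y^{(2)}$, use $2|u-s|^{-\theta}|v-s|^{-\theta}\le|u-s|^{-2\theta}+|v-s|^{-2\theta}$ and integrate first in $s$. This proves \eqref{cov1}.

Next, $X_j^{1,k}=I_2(\int e_{u+j}\otimes e_{v+j}\,d\varpi_k)$, where the signed measure $\varpi_k$ has total mass zero and total variation $2\rho_{q-1}(k)$. The covariance in \eqref{cov2} is therefore the integral of
\[
(|u-u'||v-v'|)^{-\theta}+(|u-v'||v-u'|)^{-\theta}
\]
against a measure of mass zero. If $|j|\ge4(1+k+k')$, the oscillation of this function on the support is at most $K(1+k+k')|j|^{-1-2\theta}$. Sum this bound over such $j$, and use \eqref{cov1} for the other $j$. \qed

\pf{ of Proposition \ref{p1}} All variables lie in a fixed finite sum of chaoses, so $L^2$ bounds suffice. For $n\le N$, Lemma \ref{l3} gives
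\begin{equation}\label{sums}
\Big\|\sum_{0\le j<n}X_j^{1,k}\Big\|_2\le KN^{1/2}\jb k^{1/2-q\theta},\qquad \Big\|\sum_{0\le j<n}X_j^{m,k}\Big\|_2^2\le KN\sum_{|j|<N}\jb j^{-4\theta}\quad(m\ge2).
\end{equation}
The last quantity is $O(N^{2-2\theta}\varepsilon_N^2)$. By self-similarity, $\|d_N(k)\|_2\le KN^{\theta-1}(k\wedge N)^{1-q\theta}$. From \eqref{ck},
\begin{equation}\label{csums}
\sum_k|c(k)|\big(1+\jb k^{1/2-q\theta}\big)<\infty,\qquad\sum_k|c(k)|\,\|d_N(|k|)\|_2=O(N^{\theta-1+\delta}).
\end{equation}
Multiplying \eqref{dec} by $c(k)$ and summing proves both assertions on $T_N$.

The same bounds show that the $k$th coordinate of $N^\theta(\widehat r_N-\rho_q)-qR_N\rho_{q-1}$ has $L^2$ norm at most $K\varepsilon_N+K\min(1,\jb k/N)^{1/2-\theta}$. This is at most $K(\jb k/N)^\eta$ if $\eta<\min(\theta,1/2-\theta)$. It remains to take also $2\eta<H-1/2$. \qed

\pf{ of Proposition \ref{p2}} We regard all variables as functionals of $W^N$, so that $R_N$ becomes $R$. All estimates below are uniform in $\varphi$.

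1. \emph{Reduction to deterministic integrals.} Let $\mu_m$ be the image, under $(u,v)\mapsto(u/N,v/N)$, of the signed measure
\[
N^{-1}b_m\,c(\lfloor u\rfloor-\lfloor v\rfloor)\,|u-v|^{-(q-m)\theta}du\,dv\quad\mbox{on }[0,N]^2 .
\]
It is symmetric and its total variation is bounded in $N$. By scaling,
\[
T_N=\E T_N+\sum_{m=1}^qN^{-(m-1)\theta}I_{2m}\Big(\int e_u^{\otimes m}\otimes e_v^{\otimes m}d\mu_m\Big).
\]
We have $\langle DR,e_u\rangle=U_u$, $\langle D^2R,e_u\otimes e_v\rangle=A_{u,v}$ and $D^3R=0$. Although $e_u\notin L^2(\R)$, these pairings converge absolutely and Fubini's theorem applies, because $D^2R\ge0$ and $\|D_yR\|_2\le K\jb y^{-(1+\theta)/2}$. Put $\Gamma_m(u,v)=\E\langle D^{2m}\varphi'(R),e_u^{\otimes m}\otimes e_v^{\otimes m}\rangle$. By \eqref{dual} and Proposition \ref{p1},
\begin{equation}\label{first}
\E[\varphi'(R)(T_N-R)]=\sum_{m=1}^qN^{-(m-1)\theta}\int\Gamma_m\,d\mu_m-\int_0^1\Gamma_1(u,u)\,du+O(N^{\theta-1+\delta}).
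\end{equation}
Note that $1-\theta>\nu$.

Let $\xi_u=|u-\cdot|^{-\theta}$ on $(0,1)$ and $C_\theta=\int_\R(|s|^{-\theta}-|s-1|^{-\theta})^2ds$. By scaling, $\|\xi_u-\xi_v\|_{L^2}^2\le C_\theta|u-v|^{1-2\theta}$ and $\|\xi_u-\xi_v\|_{L^1}\le K|u-v|^{1-\theta}$. Hence
\begin{equation}\label{U}
\E(U_u-U_v)^2\le4\|\xi_u-\xi_v\|_{L^1}\|\xi_u-\xi_v\|_{L^2}\sup_s\|\xi_s\|_{L^2}\le K|u-v|^{3/2-2\theta}.
\end{equation}
Each $\Gamma_m$ is a finite sum of terms $\E[\varphi^{(n)}(R)P]$, with $P$ a monomial in $U_u,U_v,A_{u,u},A_{u,v},A_{v,v}$. By \eqref{ibp}, the $\Gamma_m$ are bounded and equicontinuous as $\varphi$ varies. So the terms $m\ge3$ of \eqref{first} are $O(N^{-2\theta})$. Since $\sum|c(k)|<\infty$, $\mu_2$ converges weakly to $\beta$ times the uniform law on the diagonal. By \eqref{p4}, the term $m=2$ is $\beta N^{-\theta}\int\varphi'\pp_4+o(N^{-\theta})$.

2. \emph{The second chaos.} We have $\Gamma_1(u,v)=A_{u,v}\E\varphi''(R)+\E[\varphi'''(R)U_uU_v]$, and therefore
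\begin{equation}\label{polar}
\Gamma_1(u,v)=\frac{\Gamma_1(u,u)+\Gamma_1(v,v)}2-\|\xi_u-\xi_v\|_{L^2}^2\,\E\varphi''(R)-\frac12\E[\varphi'''(R)(U_u-U_v)^2].
\end{equation}
We integrate the three terms against $\mu_1$.

By \eqref{ck}, the marginal of $\mu_1$ is within
\[
K\sum_k|c(k)|\rho_{q-1}(k)\min(1,|k|/N)=O(N^{\theta-1+\delta})
\]
in total variation of a measure which has mass $1/N$ and variation at most $K/N$ on each $[\frac jN,\frac{j+1}N]$. (To obtain this measure, let $v$ range over $\R$ instead of $[0,N]$.) The function $A_{u,u}=\frac2{1-2\theta}(u^{1-2\theta}+(1-u)^{1-2\theta})$ has bounded variation. By \eqref{U} and \eqref{ibp}, $u\mapsto\E[\varphi'''(R)U_u^2]$ is H\"older of order $3/4-\theta$, and $3/4-\theta>\nu$. So the first term of \eqref{polar} contributes $\int_0^1\Gamma_1(u,u)du+o(N^{-\nu})$.

By \eqref{ck}, $\int|u-v|^ad|\mu_1|=O(N^{-a})$ for $0\le a<1-\theta$. Since $3/2-2\theta>1-\theta>\nu$, the third term contributes $o(N^{-\nu})$.

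For the second term, $N^{1-2\theta}\|\xi_{u/N}-\xi_{v/N}\|_{L^2}^2=\int_0^N(|u-s|^{-\theta}-|v-s|^{-\theta})^2ds$. This is at most $C_\theta|u-v|^{1-2\theta}$, and the difference tends to $0$ when $u-v$ stays bounded and $\min(u,N-u)\to\infty$. By dominated convergence, $N^{1-2\theta}\int\|\xi_u-\xi_v\|_{L^2}^2d\mu_1$ tends to
\begin{equation}\label{k0}
\kappa_0=qC_\theta\sum_{k\in\Z}c(k)\int_0^1\!\!\int_0^1|k+u-v|^{1-(q+1)\theta}du\,dv .
\end{equation}
Thus \eqref{first} equals $\beta N^{-\theta}\int\varphi'\pp_4-\kappa_0N^{2\theta-1}\E\varphi''(R)+o(N^{-\nu})$.

3. \emph{The quadratic term.} It is $O(\varepsilon_N^2)$ by \eqref{ibp}. If $\theta<1/3$, then $\varepsilon_N^2$ and $N^{2\theta-1}$ are $o(N^{-\nu})$ and the proof is complete. The remaining cases have $q=2$ and $\theta>1/4$, which we now assume. Define
\begin{equation}\label{k1}
\kappa_1=\sum_{m=1}^2b_m^2\sum_{k,k',j\in\Z}c(k)c(k')\,\E X_0^{m,|k|}X_j^{m,|k'|},\qquad \kappa=\kappa_1-2\kappa_0 .
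\end{equation}
By Lemma \ref{l3}, the sum over $j$ of the absolute covariances is at most $K+K(\jb k\jb{k'})^{1-3\theta}$. So the series converges absolutely, by \eqref{ck}.

Let $G_N=N^{1/2-\theta}(T_N-R)$. By \eqref{dec}, \eqref{sums} and \eqref{csums},
\begin{equation}\label{trunc}
\lim_{n\to\infty}\limsup_{N\to\infty}\Big\|G_N-\sum_{|k|\le n}c(k)\sum_{m=1}^2b_m\,N^{-1/2}\sum_{0\le j<N}X_j^{m,|k|}\Big\|_2=0 .
\end{equation}
Hence $\E G_N^2\to\kappa_1$. It remains to prove that $\mathrm{Cov}(\varphi''(R),G_N^2)\to0$.

We claim that $\langle DG_N,\phi\rangle\to0$ in $L^2$ for each $\phi\in L^2(\R)$. By density and \eqref{trunc}, we may take $\phi\in C_c^\infty$, so that $\psi_\phi$ is smooth, and replace $G_N$ by $N^{-1/2}\sum_{j<N}X_j^{m,k}$ with $m,k$ fixed. The derivative with respect to $W^N$ in the direction $\phi$ replaces one factor $e_u$ of the kernel by the number $N^{-\theta/2}\psi_\phi(u/N)$.

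For $m=2$, three factors remain. As in Lemma \ref{l3}, the variance is at most $KN^{-\theta}\sum_{|j|<N}\jb j^{-3\theta}$, which tends to $0$ since $\theta>1/4$. For $m=1$, replace the argument of $\psi_\phi$ by $j/N$ in the $j$th term, with total error $O(N^{-1/2})$. What remains is
\[
N^{-(1+\theta)/2}\sum_{0\le j<N}\psi_\phi(j/N)\,I_1\Big(\int e_{u+j}\,\pi_k(u)\,du\Big),
\]
where $\pi_k$, the sum of the two marginals of $\varpi_k$, is bounded, compactly supported and of integral zero. The Gaussian sequence in this sum has covariance $O(\jb j^{-1-\theta})$. So the variance is $O(N^{-\theta})$, and the claim holds.

It follows that $\langle D(G_N^2),\phi\rangle\to0$ in $L^2$ and, chaos by chaos, that $\langle D\mathcal L^{-1}(G_N^2),\phi\rangle\to0$. Now $DR$ is the limit of the finite sums $2\sum_{i\le n}\lambda_i\zeta_iD\zeta_i$, in which the $D\zeta_i$ are deterministic, and $G_N^2=\cO(1)$. Hence $Q_N=\langle DR,-D\mathcal L^{-1}(G_N^2)\rangle$ tends to $0$ in $L^2$, and so in all Sobolev norms. By \eqref{dual} and \eqref{ibp}, $\mathrm{Cov}(\varphi''(R),G_N^2)=\E[\varphi'''(R)Q_N]\to0$. \qed

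\pf{ of Proposition \ref{p3}} 1. \emph{Sobolev spaces.} Up to a constant, $\psi_\phi$ is the fractional integral of $\phi$ of order $s=(1-\theta)/2$. Write $[\psi]_I^2=\int_I\int_I|\psi(u)-\psi(v)|^2|u-v|^{-1-2s}du\,dv$, and fix $p\in(2q,2/\theta)$. The Fourier characterization of $H^s$ and the embedding and extension theorems (see \cite{DPV}) give the following.
\begin{itemize}
\item $[\psi_\phi]_\R=K\|\phi\|$ and $\|\psi_\phi\|_{L^{2/\theta}(\R)}\le K\|\phi\|$.
\item The map $\phi\mapsto\psi_\phi$ is compact from $L^2(\R)$ to $L^p(0,1)$.
\item On a unit interval $I$, each $\psi\in H^s(I)$ coincides with some $\psi_\chi$, where $\|\chi\|\le K(\|\psi\|_{L^2(I)}+[\psi]_I)$. If $\int_I\psi=0$, then $\|\psi\|_{L^2(I)}\le[\psi]_I$.
\end{itemize}
In particular $\mathcal K=\{\psi_\phi:\|\phi\|\le M\}$ is compact in $L^p(0,1)$, which proves the first assertion.

2. \emph{The translation can be averaged on unit intervals.} By \eqref{transl}, $Y_j^{(q)}(W+\phi_N)=\sum_{a=0}^q\binom qa\langle B_{j,a},\phi_N^{\otimes a}\rangle$, where $B_{j,a}=\frac{(q-a)!}{q!}D^aY_j^{(q)}$ satisfies
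\[
\langle B_{j,a},\chi_1\otimes\dots\otimes\chi_a\rangle=I_{q-a}\Big(\int_j^{j+1}\psi_{\chi_1}(u)\cdots\psi_{\chi_a}(u)\,e_u^{\otimes(q-a)}du\Big).
\]
By separability, almost surely this multilinear form depends only on the restrictions of the $\psi_{\chi_i}$ to $(j,j+1)$. The sequence $(\|B_{j,a}\|)_j$ is stationary and has all moments, so $\max_{j<N}\|B_{j,a}\|=O_P(N^\delta)$.

We have $\psi_{\phi_N}(u)=\psi_\phi(u/N)$. Let $\bar\psi_j=N\int_{j/N}^{(j+1)/N}\psi_\phi$ be its mean on $(j,j+1)$. For $\|\phi\|\le M$, step 1 gives $|\bar\psi_j|\le KN^{\theta/2}$. It also gives $\chi_j,\chi'_j\in L^2(\R)$ with $\psi_{\chi_j}=1$ and $\psi_{\chi'_j}=\psi_{\phi_N}-\bar\psi_j$ on $(j,j+1)$, and
\[
\|\chi_j\|\le K,\qquad\sum_j\|\chi_j'\|^2\le K\sum_j[\psi_{\phi_N}]^2_{(j,j+1)}\le K[\psi_{\phi_N}]^2_\R\le KN^\theta .
\]
Replacing $\phi_N$ by $\bar\psi_j\chi_j+\chi_j'$ and expanding, we get
\[
\big|\langle B_{j,a},\phi_N^{\otimes a}\rangle-\bar\psi_j^{\,a}\,Y_j^{(q-a)}\big|\le K\|B_{j,a}\|\,\|\chi_j'\|\,N^{(q-1)\theta/2}.
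\]
Put $\widetilde Y_j(\psi)=(q!)^{-1/2}\sum_a\binom qa\bar\psi_j^{\,a}Y_j^{(q-a)}$ and $|y|_N^2=N^{-1}\sum_{0\le j<N}y_j^2$. Since $q\theta<1$,
\begin{equation}\label{freeze}
\sup_{\|\phi\|\le M}\big|Y(W+\phi_N)-\widetilde Y(\psi_\phi)\big|_N^2=O_P(N^{q\theta-1+2\delta})=o_P(1).
\end{equation}

3. \emph{The case $t_N=1$.} Fix $k\ge0$. If $\psi$ is a step function, the ergodic theorem and the orthogonality of the chaoses give, almost surely,
\begin{equation}\label{erg}
\frac1N\sum_{0\le j<N-k}\widetilde Y_j(\psi)\widetilde Y_{j+k}(\psi)\longrightarrow\sum_{a=0}^q\frac{(q-a)!}{q!}\binom qa^2\rho_{q-a}(k)\int_0^1\psi^{2a}.
\end{equation}
The numerical coefficient here is $b_a$. Since $p>2q$, the inequalities of H\"older and Jensen show that $\psi\mapsto\widetilde Y(\psi)$ is bounded and Lipschitz from balls of $L^p(0,1)$ to $(\R^N,|\cdot|_N)$, with constants $O_P(1)$. The sample covariance at lag $k$ is a bilinear form of norm at most $1$ for $|\cdot|_N$. Covering $\mathcal K$ by finitely many small balls centered at step functions, we see that \eqref{erg} holds uniformly on $\mathcal K$, in probability.

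With \eqref{freeze}, this gives $\sup_{\|\phi\|\le M}|\widehat r_N(k)(W+\phi_N)-\rho[\phi](k)|=o_P(1)$ for each $k$. Both sequences are bounded by their value at $k=0$, and the weights of $\cB$ are summable. So the convergence holds in $\cB$.

4. \emph{General $t_N$.} The map $t\mapsto\widehat r_N(W+t\phi_N)-\rho[t\phi]$ is a $\cB$-valued polynomial $\sum_{a\le2q}t^aP_a$. By step 3 it is $o_P(1)$ uniformly in $|t|\le1$ and $\|\phi\|\le M$. By interpolation, so is each $P_a$. Moreover $P_0=\widehat r_N-\rho_q$ and $P_1=\langle D\widehat r_N,\phi_N\rangle$. Proposition \ref{p1} gives $\|P_0\|_\cB=O_P(N^{-\theta})$ and $\|P_1\|_\cB\le MN^{\theta/2}\|D\widehat r_N\|=O_P(N^{-\theta/2})$. Since $N^{-\theta/2}=o(t_N)$, every term $t_N^aP_a$ is $o_P(t_N^2)$. \qed

One more lemma is needed for the lower bound in Theorem \ref{t1}(iii).

\begin{lemma}\label{l4}
Let $q=2$. Then $\alpha$ is analytic in $H\in(1/2,1)$. As $H\to1$, $\alpha\to-1$ and $\gamma\sim(1-H)/2$. The constant $\kappa$ is analytic in $H\in(1/2,3/4)$ and positive at $H=2/3$.
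\end{lemma}

\pf{} We have $L_r=\sigma^2(H_r)\Lambda(H_r,\cdot)$ with $H_1=(1+H)/2$, so $\alpha$ is analytic. As $H\to1$, $\sigma^2(H_1)/\sigma^2(H)\to1/2$ by \eqref{fr}. The function $\Lambda$ is analytic near $(1,1)$, $\partial_h\Lambda$ vanishes on the diagonal and $\partial_h^2\Lambda(1,1)=\int\ell_1^2>0$. So \eqref{const} gives $\gamma\sim H_1-H$ and $\alpha\to-1$.

Each term of \eqref{k0} and \eqref{k1} extends holomorphically in $H$, since the covariances are integrals of products of powers. Lemma \ref{l3} uses only absolute values, the mass zero property and the mean value inequality, so it holds for complex $\theta$ with $\Re\theta$ in the bounds. With Lemma \ref{l1}(a), both series converge uniformly on a complex neighborhood of each $H\in(1/2,3/4)$. Thus $\kappa$ is analytic.

At $H=2/3$ we have $\theta=1/3$ and $\kappa_0=2C_\theta\sum c(k)=0$. Both terms $m=1,2$ of $\kappa_1$ are limits of variances, so it suffices to show that the first is positive. It is the limit of $N^{-1}\mathrm{Var}\sum_{j<N}I_2(\int e_{u+j}\otimes e_{v+j}\,d\varpi)$, where $\varpi$ is the symmetrization of $2\sum_kc(k)\varpi_{|k|}$. By Plancherel's formula this quantity equals
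\[
K\int_{\R^2}\frac1N\Big|\sum_{0\le j<N}e^{ij(x+y)}\Big|^2\,|\widehat\varpi(x,y)|^2\,|xy|^{\theta-1}dx\,dy .
\]
Put $y=-x+z/N$. By Fatou's lemma the limit is at least $2\pi K\int|\widehat\varpi(x,-x)|^2|x|^{2\theta-2}dx$. By \eqref{ck}, $\varpi$ is an integrable function minus the uniform law on the diagonal of $[0,1]^2$. So $\widehat\varpi(x,-x)\to-1$ as $x\to\infty$, and the integral is positive. \qed

\pf{ of Theorem \ref{t1}} Let $F_N=\gamma^{-1}N^\theta(\Psi(\widehat r_N)-H)$ and $\cE_N=F_N-R_N$. By Proposition \ref{p1}, $\widehat r_N-\rho_q=\cO(N^{-\theta})$. Lemma \ref{l2}(b) and Markov's inequality then give
\begin{equation}\label{bad}
\PP\big(\widehat H_N\ne\Psi(\widehat r_N)\big)=O(N^{-n})\quad\mbox{for every }n .
\end{equation}
Expand $\Psi$ at $\rho_q$ to the second order. By the chain rule, the integral remainder is $\cO(N^{-3\theta})$. Lemma \ref{l2}(b) and Proposition \ref{p1} yield
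\begin{equation}\label{EN}
\cE_N=(T_N-R_N)+\alpha N^{-\theta}R_N^2+\cO(N^{-\theta-\eta})=\cO(\varepsilon_N).
\end{equation}

(i) Since $\widehat H_N$ and $\Psi$ are bounded, \eqref{bad} and \eqref{EN} give $\|N^\theta(\widehat H_N-H)-\gamma R_N\|_p=O(\varepsilon_N)$ for all $p$. The Borel--Cantelli lemma gives almost sure convergence. The rest follows from the result of \cite{MO} quoted after \eqref{range}.

(ii) Let $\chi$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$, and put $\chi_N=\chi(\|D\cE_N\|^2/\|DR_N\|^2)$. Then $\chi_N=\cO(1)$. By \eqref{EN}, $1-\chi_N$ and its derivatives vanish outside an event of probability $O(N^{-n})$ for every $n$. So $1-\chi_N=\cO(N^{-n})$ for every $n$.

For $t\in[0,1]$ let $F^t=R_N+t\cE_N$. Wherever $\chi_N$ or one of its derivatives is nonzero, $\|DF^t\|\ge\|DR_N\|/2$. On that set $DF^t/\|DF^t\|^2$ coincides with
\[
\frac{DF^t}{\|DR_N\|^2}\ \varrho\Big(\frac{\|DF^t\|^2}{\|DR_N\|^2}\Big)=\cO(1),
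\]
where $\varrho\in C_b^\infty$ and $\varrho(x)=1/x$ for $x\ge1/4$. Three integrations by parts along this vector field give $\E[\varphi'''(F^t)\chi_N\cE_N^3]=O(\varepsilon_N^3)$, uniformly in $t$ and in $\varphi\in C_c^\infty$ with $|\varphi|\le1$. Apply Taylor's formula to $\E[\chi_N\varphi(F_N)]$, and remove $\chi_N$ from the first three terms by \eqref{ibp}. We obtain
\[
\E\varphi(F_N)=\E\varphi(R)+\E[\varphi'(R_N)\cE_N]+\tfrac12\E[\varphi''(R_N)\cE_N^2]+O(\varepsilon_N^3).
\]
Both $\varepsilon_N^3$ and $\varepsilon_NN^{-\theta}$ are $o(N^{-\nu})$. By \eqref{EN}, \eqref{ibp} and Proposition \ref{p2},
\[
\E\varphi(F_N)=\int\varphi\,\pp+N^{-\theta}\int\varphi'\,(\alpha x^2\pp+\beta\pp_4)+\frac\kappa2N^{2\theta-1}\int\varphi''\pp+o(N^{-\nu}),
\]
uniformly in $\varphi$. These test functions determine the total variation norm. Integration by parts and \eqref{bad} give (ii).

(iii) Let $\mathfrak q$ be the coefficient of $N^{-\nu}$ in (ii). The limit is $\frac12\int|\mathfrak q|$ for the total variation distance and $\sup_x|\int_{-\infty}^x\mathfrak q|$ for the Kolmogorov distance. Both are positive unless $\mathfrak q\equiv0$.

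If $q\ge3$, then $\theta<1/3$, and $\mathfrak q\equiv0$ means $\alpha x^2\pp+\beta\pp_4\equiv0$. By \eqref{p4}, $\int\pp_4=0$ and $\int x^2\pp_4=6\int_0^1A_{u,u}^2du>0$. The first identity forces $\alpha=0$. The second then forces $\beta=0$, which is false.

If $q=2$, then $\beta=0$. For $H>2/3$, $\mathfrak q=-\alpha(x^2\pp)'$, and $\alpha$ has finitely many zeros in $[2/3,1)$ by Lemma \ref{l4}. For $H<2/3$, $\mathfrak q=\frac\kappa2\pp''$, and by the same lemma the zeros of $\kappa$ in $(1/2,2/3]$ can accumulate only at $1/2$. For $H=2/3$, $\int x\mathfrak q=\alpha\E R^2$, and if $\alpha=0$ then $\mathfrak q=\frac\kappa2\pp''\not\equiv0$. \qed

\pf{ of Theorem \ref{t2}} (i) Take $t_N=\sqrt{\delta_N}$. Uniformly in $\|\phi\|\le M$, $\rho[t_N\phi]=\rho_q+q\delta_N(\int_0^1\psi_\phi^2)\rho_{q-1}+O(\delta_N^2)$. Proposition \ref{p3} and Lemma \ref{l2}(b) give
\[
\sup_{\|\phi\|\le M}\Big|\frac{\widehat H_N(W+t_N\phi_N)-H}{\delta_N}-\gamma\int_0^1\psi_\phi^2\Big|\longrightarrow0\quad\mbox{in probability.}
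\]
The translations $t_N\phi_N$ fill the ball of squared radius $M^2N^\theta\delta_N$. By \eqref{range}, for large $N$ the bound (U) applies to $\{\widehat H_N\le H-\delta_N\}$ for every $M$, and to $\{\widehat H_N\ge H+\delta_N\}$ if $\gamma\lambda_1M^2<1$. If $\gamma\lambda_1M^2>1$, then (L) applies to the latter event, with a maximizer of $\int_0^1\psi_\phi^2$ on the ball. This proves (i).

(ii) 1. Let $E\subset[1/2,1]$ be closed, and let $\Phi\subset L^2(\R)$ be a closed ball centered at $0$ or a single point. Suppose that $\cM(\rho[\phi])\cap E=\emptyset$ for all $\phi\in\Phi$. By Lemma \ref{l2}(a), the compact set $\{\rho[\phi]:\phi\in\Phi\}$ has a neighborhood in $\cB$ in which no positive definite sequence has a minimizer in $E$. Proposition \ref{p3} then gives
\begin{equation}\label{avoid}
\PP\big(\widehat H_N(W+\phi_N)\notin E\ \mbox{ for all }\phi\in\Phi\big)\longrightarrow1 .
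\end{equation}

2. \emph{Upper bounds.} Apply \eqref{avoid} and (U) to the ball of radius $M$. For $E=[x,1]$, any $M$ with $M^2/2<\cJ(x)$ is allowed. For $E=[1/2,x]$ with $x<H$, every $M$ is allowed, by Lemma \ref{l2}(a).

3. \emph{Lower bound.} We do not assume that minimizers are unique. Let $x>H$ and $x'\in\cM(\rho[\phi])\cap[x,1]$. We show that
\begin{equation}\label{push}
\cM(\rho[t\phi])\subset(x',1]\quad\mbox{for all }t>1 .
\end{equation}
Since $x'>H$, $\psi_\phi$ is not identically zero on $(0,1)$, so all $z_m=b_m\int_0^1\psi_\phi^{2m}$ are positive. The contrast of $\rho[t\phi]$ is $\int w_hF_t$, where $F_t=\sum_{m<q}t^{2m}z_mf_{q-m}$. For $0<\lambda<\lambda'\le\pi$,
\[
F_t(\lambda)F_1(\lambda')-F_t(\lambda')F_1(\lambda)=\sum_{n<m<q}z_mz_n(t^{2m}-t^{2n})\big(f_{q-m}(\lambda)f_{q-n}(\lambda')-f_{q-m}(\lambda')f_{q-n}(\lambda)\big),
\]
which is positive by Lemma \ref{l1}(b). So $F_t/F_1$ is strictly decreasing in $|\lambda|$. If an even function $\omega$ is negative for $0<|\lambda|<\lambda_*$ and positive for $|\lambda|>\lambda_*$, and $\omega F_1$ is integrable, it follows that
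\[
\int\omega F_t<\frac{F_t(\lambda_*)}{F_1(\lambda_*)}\int\omega F_1 .
\]
By Lemma \ref{l1}(b) and $\int\log g_h=0$, this sign pattern holds for $\omega=w_{x'}-w_h$ with $h<x'$, and for $\omega=\partial_hw_h|_{h=x'}=-\ell_{x'}w_{x'}$. In both cases $\int\omega F_1\le0$, because $x'$ is an interior minimizer for $F_1$. Hence $\int\omega F_t<0$. The first choice excludes every $h<x'$ from $\cM(\rho[t\phi])$, and the second excludes $x'$. This proves \eqref{push}.

Apply \eqref{avoid} with $\Phi=\{t\phi\}$ and $E=[1/2,x]$, and then (L). We get $\liminf N^{-\theta}\log\PP(\widehat H_N\ge x)\ge-t^2\|\phi\|^2/2$. Let $t\downarrow1$ and optimize over $\phi$.

4. \emph{Properties of $\cJ$.} Lemma \ref{l2}(a) gives $\cJ=\infty$ on $[H_1,1]$. With $F_t$ as above, $t^{-2(q-1)}F_t\to z_{q-1}f_1$ in $L^1$ as $t\to\infty$, for any $\phi$ with $\int_0^1\psi_\phi^2>0$. The minimizers then tend to $H_1$ by Lemma \ref{l2}(a), so $\cJ<\infty$ on $(H,H_1)$. For small $\phi$, Lemma \ref{l2}(b) shows that $\cM(\rho[\phi])$ is the single point $H+\gamma\int_0^1\psi_\phi^2+O(\|\phi\|^4)$. With \eqref{range}, this gives the equivalent of $\cJ$ at $H$. As $\cJ$ is nondecreasing, it is positive on $(H,1]$.

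(iii) For $q=2$ the contrast of $\rho[\phi]$ is $L_2+tL_1$ with $t=2\int_0^1\psi_\phi^2$. By \eqref{range}, the least value of $\|\phi\|^2/2$ for a given $t$ is $t/(4\lambda_1)$. \qed

\pf{ of Corollary \ref{c1}} Take expectations in \eqref{EN}, and use \eqref{bad} and $\E T_N=O(N^{\theta-1+\delta})=o(N^{-\theta})$. \qed

\end{document}
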